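\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sP}{\mathscr P}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sR}{\mathscr R}
\newcommand{\sF}{\mathscr F}
\newcommand{\sB}{\mathscr B}
\newcommand{\fS}{\mathfrak S}

\begin{document}
\title{Complexity Penalized Least Squares:\\ A Short Proof of Consistency and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the almost sure $L^2$-consistency and the convergence rates stated by Demaret, Friedrich, Liebscher and Winkler for least squares estimators penalized by the number of pieces of a partition.

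Noise is controlled by a union bound over subspaces of bounded dimension. Partitions are never counted, and no concentration inequality or entropy estimate is used. The proof covers the stated penalty constant $\beta D(\kappa+1)/\kappa$, and in fact every constant larger than the noise parameter $\beta$.
\end{abstract}

\section{Introduction}

We consider the reconstruction of a signal $f$ on the unit cube, for instance an image, from noisy values $Y^n$ on a grid of $n^d$ points. The estimator selects a partition $\sP$ of the grid and a function $g$, smooth on each piece, so as to minimise
\[
\gamma_n|\sP|+n^{-d}\|Y^n-g\|^2 .
\]
The pieces come from a prescribed supply of fragments, such as intervals, wedges or triangles. The main results of \citet{DFLW} say that these estimators converge to $f$ almost surely, at a rate determined by how well $f$ can be approximated with few pieces. They are Theorems 4 and 5 in the arXiv version of that paper, to which all our references are made. We prove both from scratch, under a weaker condition on $\gamma_n$.

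Two lines of argument are known for results of this kind. The first bounds the noise on each single fragment and adds these bounds over a partition. It was used by \citet{BKLMW} in one dimension and by \citet{DFLW} in general. Its probabilistic part is elementary. However, comparing the estimator with a competitor brings in two partitions at once, and their fragments overlap. At this point the argument of \citet{DFLW} has a gap, which we describe in the Appendix.

The second line is model selection, as in \citet{DJ}, \citet{Donoho} and \citet{BM}. Here each whole partition is a model. The simplest proofs we know are of this type: see \citet{DLM}, the analysis of BIC in \citet{Rigollet}, \citet{CG} and \citet{MR}. They share two ingredients. One is a deviation inequality for noise in subspaces of arbitrarily large dimension, with explicit dependence on the dimension; it comes from concentration of measure or from a volume bound for nets. The other is a weighted sum over the models of all sizes. Moreover, as written, these proofs require a large or unspecified penalty constant, or a special noise distribution. The theorems considered here have a small explicit constant and assume only a tail bound for linear forms in the noise, without independence.

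Our proof needs neither ingredient. We add the restriction of the true signal to each local function space. The error of \emph{any} candidate then splits into orthogonal parts which lie in spaces of bounded dimension, so only one partition is in play at a time. It follows that the noisy functional agrees with a noise-free one up to an additive constant and a factor between $1-\theta$ and $1+\theta$, where $\theta<1$. Since dimensions stay bounded, compactness of the sphere replaces the deviation inequality. To reach the stated constant, we take the fragments in blocks of a fixed size; pairs are enough.

Several elements of this argument are borrowed. Adding bounds over fragments is the method of \citet{BKLMW} and \citet{DFLW}. Comparing empirical with noise-free complexity goes back to \citet{DJ}, and replacing a sphere by a finite set is standard. \citet{CG} measure the noise along differences between candidates and the true signal, for whole partitions, and obtain a factor of the same form as in our Lemma~\ref{lem:upper}. Closest to our noise estimate are \citet{ADLS}, who bound the noise on translated function spaces over single intervals; their corresponding bound for several pieces is proved by a union bound over all partitions. What we add is that a local bound of this kind, applied to blocks, already gives the full theorems.

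Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:noise} treats the noise, and Section~\ref{sec:consistency} deduces the two theorems. Section~\ref{sec:special} contains illustrations, which the proofs do not use.

\section{The Setting}\label{sec:setting}

\subsection{Data and Segmentations}

The index $n$ runs through an infinite set $\M\subset\N$, and \emph{eventually} means for all sufficiently large $n\in\M$. Let $S^\infty=[0,1)^d$ and $S^n=\{1,\dots,n\}^d$, and attach to $s\in S^n$ the cell $I^n_s=\prod_j[(s_j-1)/n,s_j/n)$. We use the Euclidean norm on $\R^{S^n}$ and the $L^2$-norm for functions on $S^\infty$.

A signal $f\in L^2(S^\infty)$ is fixed throughout. The data are
\[
Y^n=\bar f^n+\xi^n,\qquad \bar f^n_s=n^d\int_{I^n_s}f(u)\,du,
\]
where the random vectors $\xi^n\in\R^{S^n}$ are defined on one probability space. A vector $g\in\R^{S^n}$ is embedded into $L^2(S^\infty)$ as $\iota^ng=\sum_sg_s\one_{I^n_s}$. Since $\iota^n\bar f^n-f$ has mean zero on every cell,
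\begin{equation}\label{eq:pyth}
\|\iota^ng-f\|^2=n^{-d}\|g-\bar f^n\|^2+\|\iota^n\bar f^n-f\|^2 .
\end{equation}

Let $\sR^n$ be a family of subsets of $S^n$, called \emph{fragments}. Each $P\in\sR^n$ carries a linear space $\sF^n_P\subset\R^{S^n}$ of vectors vanishing outside $P$. All these spaces have dimension at most $D$, for a fixed integer $D\ge1$. A \emph{segmentation} is a pair $(\sP,g)$ in which $\sP\subset\sR^n$ is a partition of $S^n$ and $\one_Pg\in\sF^n_P$ for every $P\in\sP$.

\subsection{The Penalized Estimator}

Let $\fS^n$ be a set of segmentations and let $\gamma_n>0$. The estimator $(\hat\sP^n,\hat f^n)$ is any minimiser over $\fS^n$ of
\begin{equation}\label{eq:H}
H^n(\sP,g)=\gamma_n|\sP|+n^{-d}\|Y^n-g\|^2 .
\end{equation}
This is the normalisation used by \citet{DFLW} from their Section 3.3 on. All we ask of $\fS^n$ is that the minimum be attained. Their projective classes consist of all segmentations whose partition belongs to a given family. In that case the minimum is attained, since there are finitely many partitions and for each of them the best $g$ is an orthogonal projection of $Y^n$.

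The error of best approximation with at most $k$ pieces is
\[
\Delta_n(k)=\inf\{\|\iota^nh-f\|:(\sQ,h)\in\fS^n,\ |\sQ|\le k\},\qquad \inf\emptyset=\infty .
\]

\section{Noise on Blocks of Fragments}\label{sec:noise}

\subsection{Hypotheses and a Tail Estimate}

We write $\lambda_n=n^d\gamma_n$ and work under the following conditions.

\begin{hypothesis}\label{hyp}
There are constants $c,\kappa,\beta>0$ and $C>\beta$ such that
\begin{itemize}
\item[\rm(H1)] $|\sR^n|\ge c\,n^\kappa$ eventually;
\item[\rm(H2)] $\mathbb P(|\langle\xi^n,u\rangle|\ge t)\le2\exp(-t^2/\beta)$ for all $n$, all unit vectors $u\in\R^{S^n}$ and all $t>0$;
\item[\rm(H3)] $\gamma_n\to0$, and $\lambda_n\ge C\ln|\sR^n|$ eventually.
\end{itemize}
\end{hypothesis}

\begin{remark}
Conditions (H1) and (H2) are (H1.1) and (H1.2) of \citet{DFLW}. Their (H1.3) gives (H3) with $C=\beta D(\kappa+1)/\kappa$, which exceeds $\beta$. Thus their hypothesis implies ours. For white Gaussian noise of variance $\sigma^2$ one has $\beta=2\sigma^2$, and $C>2\sigma^2$ is the threshold provided by the theory of \citet{BM}.
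\end{remark}

Let $\pi_V$ denote the orthogonal projection onto a subspace $V$.

\begin{lemma}\label{lem:tail}
Assume {\rm(H2)}, and let $r\in\N$ and $0<\theta<1$. There is $K=K(r,\theta)$ such that
\[
\mathbb P(\|\pi_V\xi^n\|>t)\le K\exp(-\theta^2t^2/\beta)
\]
for all $n$, all $t>0$ and all subspaces $V\subset\R^{S^n}$ of dimension at most $r$.
\end{lemma}

\begin{proof}
We may assume $V\ne\{0\}$. The open sets $\{x:\langle x,u\rangle>\theta\}$, with $u$ a unit vector of $V$, cover the unit sphere of $V$. By compactness, a finite set $U$ of such vectors suffices. Euclidean spaces of equal dimension are isometric, so we can arrange $2|U|\le K$ with $K$ depending only on $r$ and $\theta$. If $\|\pi_V\xi^n\|>t$, then $\langle\xi^n,u\rangle=\langle\pi_V\xi^n,u\rangle>\theta t$ for some $u\in U$. Now sum (H2) over $U$.
\end{proof}

\subsection{A Uniform Bound for the Noise Term}

Since $C>\beta$, we can fix first $\theta\in(0,1)$ and then $m\in\N$ such that
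\begin{equation}\label{eq:constants}
\varepsilon:=\theta^4C/\beta-1>0\qquad\text{and}\qquad m\kappa\varepsilon>1 .
\end{equation}
The noise will be measured against the noise-free functional
\[
E^n(\sP,g)=\|g-\bar f^n\|^2+\lambda_n(|\sP|+m).
\]

\begin{proposition}\label{prop:noise}
Assume Hypothesis~\ref{hyp}. Almost surely, eventually all segmentations $(\sP,g)$ of $S^n$ satisfy
\[
2\,|\langle\xi^n,g-\bar f^n\rangle|\le\theta\,E^n(\sP,g).
\]
\end{proposition}

\begin{proof}
A \emph{block} is a nonempty set $\sB$ of at most $m$ pairwise disjoint fragments. Every block is the set of entries of an $m$-tuple of fragments, so there are at most $|\sR^n|^m$ blocks. Write $\one_\sB=\sum_{P\in\sB}\one_P$ and
\[
V_\sB=\R\,\one_\sB\bar f^n+\sum_{P\in\sB}\sF^n_P .
\]
This space is not random and has dimension at most $r=mD+1$. By Lemma~\ref{lem:tail} and (H3), eventually
\[
\mathbb P\Big(\max_\sB\|\pi_{V_\sB}\xi^n\|>\theta\sqrt{m\lambda_n}\Big)
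\le K|\sR^n|^m e^{-\theta^4m\lambda_n/\beta}\le K|\sR^n|^{-m\varepsilon}.
\]
By (H1) the last term is $O(n^{-m\kappa\varepsilon})$, which is summable by \eqref{eq:constants}. The Borel--Cantelli lemma shows that, almost surely, the maximum is eventually at most $\theta\sqrt{m\lambda_n}$.

Suppose this bound holds, and let $(\sP,g)$ be any segmentation. Divide $\sP$ into $\ell=\lceil|\sP|/m\rceil$ blocks $\sB_1,\dots,\sB_\ell$. The vector $v_i=\one_{\sB_i}(g-\bar f^n)$ lies in $V_{\sB_i}$, and therefore
\[
2\,|\langle\xi^n,v_i\rangle|\le2\theta\sqrt{m\lambda_n}\,\|v_i\|\le\theta\big(\|v_i\|^2+m\lambda_n\big).
\]
The $v_i$ have disjoint supports and add up to $g-\bar f^n$, and $m\ell\le|\sP|+m$. Summing over $i$ gives the claim.
\end{proof}

\begin{remark}
For $C=\beta D(\kappa+1)/\kappa$ and $\theta$ close to $1$, condition \eqref{eq:constants} holds with $m=2$. If $D\ge2$, it holds even with $m=1$. Blocks serve only to spread the cost of the Borel--Cantelli argument over $m$ fragments.
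\end{remark}

\section{Consistency}\label{sec:consistency}

Both theorems follow from one bound for the estimation error.

\begin{lemma}\label{lem:upper}
Assume Hypothesis~\ref{hyp} and let $L=(1+\theta)/(1-\theta)$. Almost surely, eventually
\begin{equation}\label{eq:upper}
\|\iota^n\hat f^n-f\|^2\le L\,\inf_{k\ge1}\big(\Delta_n(k)^2+\gamma_n(k+m)\big).
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square in \eqref{eq:H} gives
\[
n^dH^n(\sP,g)-\|\xi^n\|^2+m\lambda_n=E^n(\sP,g)-2\langle\xi^n,g-\bar f^n\rangle .
\]
The estimator minimises the left side over $\fS^n$. By Proposition~\ref{prop:noise}, the right side lies between $(1-\theta)E^n(\sP,g)$ and $(1+\theta)E^n(\sP,g)$. Hence, for every $(\sQ,h)\in\fS^n$,
\[
\|\hat f^n-\bar f^n\|^2\le E^n(\hat\sP^n,\hat f^n)\le L\,E^n(\sQ,h).
\]
Divide by $n^d$ and add $\|\iota^n\bar f^n-f\|^2$. Since $L\ge1$, identity \eqref{eq:pyth} yields
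\[
\|\iota^n\hat f^n-f\|^2\le L\big(\|\iota^nh-f\|^2+\gamma_n(|\sQ|+m)\big).
\]
Take the infimum over all $(\sQ,h)$ with $|\sQ|\le k$, and then over $k$.
\end{proof}

The exceptional null set is that of Proposition~\ref{prop:noise}. It may depend on the fixed signal $f$, but it does not depend on the choice of minimisers.

\subsection{$L^2$-Convergence}

The first result contains Theorem 4 of \citet{DFLW}.

\begin{theorem}\label{thm:consistency}
Assume Hypothesis~\ref{hyp} and $\lim_{k\to\infty}\limsup_{n\to\infty}\Delta_n(k)^2=0$. Then $\|\iota^n\hat f^n-f\|^2\to0$ almost surely.
\end{theorem}

\begin{proof}
Since $\gamma_n\to0$, inequality \eqref{eq:upper} shows that almost surely
\[
\limsup_{n\to\infty}\|\iota^n\hat f^n-f\|^2\le L\limsup_{n\to\infty}\Delta_n(k)^2\quad\text{for every }k .
\]
Let $k\to\infty$.
\end{proof}

\subsection{Convergence Rates}

The second result contains their Theorem 5.

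\begin{theorem}\label{thm:rates}
Assume Hypothesis~\ref{hyp}. Let $\alpha,A>0$, $\varrho\ge0$ and $F_n\to\infty$ be such that
\begin{equation}\label{eq:approx}
\Delta_n(k)\le A\Big(\frac{k^\varrho}{F_n}+\frac1{k^\alpha}\Big)\quad\text{for all $n\in\M$ and all integers $k\ge1$.}
\end{equation}
Then, almost surely,
\[
\|\iota^n\hat f^n-f\|^2=O\Big(\gamma_n^{\frac{2\alpha}{2\alpha+1}}\Big)+O\Big(F_n^{-\frac{2\alpha}{\alpha+\varrho}}\Big).
\]
\end{theorem}

\begin{proof}
Put $x_n=\min\{\gamma_n^{-1/(2\alpha+1)},F_n^{1/(\alpha+\varrho)}\}$ and $k=\lfloor x_n\rfloor$. Eventually $x_n\ge1$, and then $k\ge1$ and $k\ge x_n/2$. From $k\le x_n$ we get $\gamma_nk\le k^{-2\alpha}$ and $k^\varrho/F_n\le k^{-\alpha}$. So \eqref{eq:upper} and \eqref{eq:approx} give, almost surely and eventually,
\[
\|\iota^n\hat f^n-f\|^2\le L(4A^2+m+1)\,k^{-2\alpha}\le4^\alpha L(4A^2+m+1)\,x_n^{-2\alpha}.
\]
Finally, $x_n^{-2\alpha}$ is the larger of the two rates in the statement.
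\end{proof}

\section{Special Segmentations}\label{sec:special}

For a concrete class of partitions, it remains to check the deterministic condition \eqref{eq:approx}. We show in one dimension what is gained by the weaker condition on the penalty, and then comment on images.

\subsection{Interval Partitions}

Let $d=1$, admit all partitions into discrete intervals, and let $\sF^n_P$ consist of the cell averages on $P$ of polynomials of degree at most $p$. Then $|\sR^n|=n(n+1)/2\le n^2$. For white Gaussian noise of variance $\sigma^2$, Hypothesis~\ref{hyp} holds with
\[
\gamma_n=a\,\sigma^2\,\frac{\ln n}{n}\qquad\text{for any }a>4 ,
\]
whatever the degree. By comparison, (H1.3) of \citet{DFLW} requires $a\ge6(p+1)$, and the almost sure rates in Theorem 2 of \citet{BKLMW}, where $p=0$, are stated for $a>6$.

Suppose that for each $k$ there is a piecewise polynomial $g$ of degree at most $p$, with at most $k$ pieces, such that $\|f-g\|\le A_0k^{-\alpha}$ and $|g|\le B$, where $A_0$ and $B$ do not depend on $k$. Make each cell containing a breakpoint of $g$ a fragment of its own. The cell averages $\bar g^n$ then form a segmentation with at most $2k-1$ pieces. The oscillation of $g$ on a cell is at most $2B$. These oscillations add up to at most the total variation of $g$, which is at most $2B(p+1)k$. Hence
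\[
\|\iota^n\bar g^n-g\|^2\le4B^2(p+1)k/n .
\]
Thus \eqref{eq:approx} holds with $\varrho=1/2$ and $F_n=n^{1/2}$, and Theorem~\ref{thm:rates} gives
\[
\|\iota^n\hat f^n-f\|^2=O\big((\ln n/n)^{2\alpha/(2\alpha+1)}\big)\quad\text{almost surely.}
\]

\subsection{Wedgelets and Triangulations}

For images of piecewise regularity $\nu$, Section 5 of \citet{DFLW} works with approximation bounds of the form
\[
\Delta_n(k)\le A\big((k/n)^{1/2}+k^{-\nu/2}\big).
\]
We do not reprove those bounds. Whenever such a bound and Hypothesis~\ref{hyp} hold, Theorem~\ref{thm:rates} applies with $\alpha=\nu/2$, $\varrho=1/2$ and $F_n=n^{1/2}$. It gives their rate $O(\gamma_n^{\nu/(\nu+1)})+O(n^{-\nu/(\nu+1)})$. Constraints linking neighbouring fragments, such as continuity, only make $\fS^n$ smaller and need no separate treatment.

\section{Appendix}

We record why the proof in the arXiv version of \citet{DFLW} cannot simply be abridged. Write $V$ and $W$ for the function spaces of two partitions. The proof of Lemma 1 there uses
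\[
\|\pi_{V+W}z\|^2\le2\big(\|\pi_Vz\|^2+\|\pi_Wz\|^2\big),
\]
which can fail when $V$ and $W$ are not orthogonal. On $\{1,\dots,2j+1\}$, let $V$ consist of the vectors which are constant except for a possible jump after $j$. Define $W$ likewise, with the jump after $j+1$. The indicator $z$ of the point $j+1$ lies in $V+W$, so the left side equals $1$, while the right side equals $4/(j+1)$.

In addition, the proof of Lemma 2 there discards a term which is nonpositive only if $\gamma_n$ is at least four times the lower bound in (H1.3). Theorems~\ref{thm:consistency} and~\ref{thm:rates} show that the two main results nevertheless hold exactly as stated.

\end{document}
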